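# On the VC dimension of principal component analysis with non-quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the tubes around $k$-dimensional affine subspaces of $\mathbb R^d$, $1\le k<d$, when distance is measured in the $\ell_r$ norm. For $r=2$ their VC dimension is known to be of order $k(d-k)$. By extracting bits inside an $\ell_r$ regression, we prove that for every other $r\in[1,\infty)$ it is at least an absolute constant times $k(d-k)\min(k,d-k)$. For $k=\lfloor d/2\rfloor$ and fixed rational $r\ne2$, the order is exactly $d^3$. For fixed $k$, the growth in $d$ is linear if and only if $r$ is an even integer. For fixed $d-k\ge5$, it is linear if and only if $r/(r-1)$ is an even integer.

## 1 Introduction

Let
$$x_1,\dots,x_n\in\mathbb R^d$$
be an i.i.d. sample, let $1\le k<d$, and put $m=d-k$. Principal component analysis (PCA) fits the $k$-dimensional affine subspace $H$ that minimizes the average squared distance from the data.

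Akama and Uwano [1] treated this as a learning problem to obtain a consistency theorem for the sum of the $k$ largest sample eigenvalues. Their combinatorial tool, [1, Theorem 3.2], comes from Akama, Irie, Kawamura and Uwano [2]. It says that the Euclidean tubes around such subspaces have VC dimension $O(km)$, the order of the number of parameters.

The populations of [1] are *Latała distributions*. After a linear change of variables, their densities are proportional to $\exp(-\sum_i|u_i|^{r_i})$, with *rates* $r_i\in[1,2]$. The squared distance is the likelihood loss only when all the rates are two. For a point of $H$ observed with general Latała noise, the likelihood loss is
$$Q_r(x,H)=\min_{y\in H}\sum_{i=1}^d|x_i-y_i|^{r_i}.$$
When the rates have a common value $r$, minimizing this loss is the affine form of entrywise $\ell_r$ low-rank approximation [6, 17]. We allow any rates $r_i\ge1$, and write $V_r(d,k)$ for the VC dimension of the class of tubes
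$$\{x:Q_r(x,H)<t\}\qquad(H\text{ affine},\ \dim H=k,\ t\ge0).$$

The number of parameters does not depend on the rates, so one may hope to extend the bound $O(km)$ to them. We show that, for a common rate, it holds for all $k$ and $d$ only when $r=2$.

We know of no earlier determination of the order of $V_r(d,k)$ for $r\ne2$. The closest work is the following.

- Feldman, Schmidt and Sohler [8] bounded the VC dimension for Euclidean distances to several subspaces, in order to construct coresets.
- Kupavskii [11] showed that polytopes with $k$ vertices in $\mathbb R^d$ have VC dimension $O(d^2k\log k)$; see [18] for recent lower-bound constructions. Sakaue and Oki [16] obtained a similar upper bound for projected linear programs. These polyhedral problems are related to our case $r=1$.
- Bit extraction gives neural networks whose VC dimension is superlinear in the number of weights [3, 4, 10]. Le, Nguyen and Nguyen [12] carried it out inside a minimization problem, with a polynomial objective designed for that purpose.

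In our problem the objective is convex and prescribed, and only a subspace and a radius can be chosen.

Throughout, $c$ and $C$ denote positive absolute constants. We put $r'=r/(r-1)$, and $1'=\infty$ does not count as an even integer. The main result is as follows.

**Theorem 1.1.** *Let all the rates equal $r\in[1,\infty)$, where $r\ne2$. Then*
$$V_r(d,k)\ge c\,km\min(k,m).\tag{1}$$
*If $k\le m$ and $r$ is not an even integer, or if $5\le m\le k$ and $r'$ is not an even integer, then moreover*
$$V_r(d,k)\ge c\,km\log\binom dk.\tag{2}$$

Since $\log\binom dk$ has order $\min(k,m)\log\bigl(d/\min(k,m)\bigr)$, the bound (2) gains a logarithm over (1). The constant does not deteriorate as $r\to2$. The construction also covers unequal Latała rates.

**Theorem 1.2.** *Suppose that at least $\nu$ of the rates lie in $[1,2)$, where $1\le\nu\le m$. Then*
$$V_r(d,k)\ge c\,k\nu\min(k,\nu)\log(2+\nu/k).\tag{3}$$

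For $k=\lfloor d/2\rfloor$, the bound $O(km)$ therefore fails once the number of such rates grows faster than $\sqrt d$. The next theorem shows where our bounds are sharp, and that the even-integer exceptions in Theorem 1.1 are necessary.

**Theorem 1.3.**

1. *If every rate is a fraction greater than one with numerator at most $P$, then $V_r(d,k)\le Ckmd\log P$.*
2. *If the common rate $r$ is an even integer, then $V_r(d,k)\le Ck^2m\log r$.*
3. *If the common rate $r$ is such that $r'$ is an even integer, then $V_r(d,k)\le Ckm^2\log r'$.*
4. *$V_1(d,k)\le Ckm\log\binom dk$.*

For a fixed common rate, we thus have the following exact orders.

| Rate | Range | Order of $V_r(d,k)$ |
|---|---|---|
| $r=2$ (from [2]) | all $k$ | $km$ |
| rational $r\ne2$ | $k\asymp m$ | $d^3$ |
| $r=4,6,8,\dots$ | $k\le m$ | $k^2m$ |
| $r=4/3,6/5,8/7,\dots$ | $m\le k$ | $km^2$ |
| $r=1$ | $m\ge5$ | $km\log\binom dk$ |

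The three factors in (1) have separate sources. A subspace stores about $k$ translation vectors, and each vector stores about $m$ real numbers. A chain of small regressions then reads about $\min(k,m)$ bits from each number.

Section 2 gives the first factor and Section 3 the second. Section 4 constructs the chain and proves the lower bounds. Section 5 proves Theorem 1.3 and derives a criterion for distribution-free consistency.

## 2 PCA with non-quadratic loss functions

For a rate $r_h$, put
$$\rho_h(u)=|u|^{r_h}/r_h,\qquad \psi_h(u)=\operatorname{sgn}(u)|u|^{r_h-1}.$$
Thus $\psi_h=\rho_h'$ away from zero. Replacing $|u_h|^{r_h}$ by $w_h\rho_h(u_h)$, with $w_h>0$, only rescales the coordinates, so it does not change $V_r(d,k)$. We may therefore choose weights freely, provided that they do not depend on the labelling to be realized.

**Definition 2.1.** A *program* with $D$ *terms* is a function
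$$F(y)=\min_{z\in\mathbb R^K}\sum_{h=1}^Dw_h\rho_h\bigl(y_h-(Az)_h\bigr),\qquad y\in\mathbb R^D,$$
where $w_h>0$ and $A$ has rank $K\ge0$. Its *dimension* is $K$ and its *codimension* is $D-K$. We say that its *translates shatter* $y_1,\dots,y_N$ if there is $t$ such that every $\sigma\in\{\pm1\}^N$ admits $b\in\mathbb R^D$ with
$$\sigma_\alpha\bigl(F(y_\alpha-b)-t\bigr)>0\qquad(1\le\alpha\le N).$$

A program is finite and convex, hence continuous. Whenever we combine programs below, the resulting matrix is block triangular, with diagonal blocks of full column rank. Consequently both dimensions and codimensions add.

**Lemma 2.2.** *Let $\Phi,R:\mathbb R^K\to[0,\infty)$ be continuous, with $\Phi(z)\to\infty$ as $|z|\to\infty$. Then*
$$\lim_{w\to\infty}\bigl(\min(w\Phi+R)-w\min\Phi\bigr)=\min_{\operatorname{argmin}\Phi}R.$$

*Proof.* For every $w$, the expression on the left is at most the right side. Hence a minimizer $z_w$ of $w\Phi+R$ satisfies $\Phi(z_w)\le\min\Phi+O(1/w)$. These minimizers stay bounded and accumulate only in $\operatorname{argmin}\Phi$. The expression on the left is at least $R(z_w)$, which proves the claim. ∎

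**Lemma 2.3.** *Let $F$ be a program of dimension $K\le k$ and codimension $J\le m$, whose rates are those of $K+J$ distinct coordinates of $\mathbb R^d$. If its translates shatter $N$ points, then*
$$V_r(d,k)\ge(k-K+1)N.$$

*Proof.* Write $\mathbb R^d=\mathbb R^{K+J}\times\mathbb R^{k-K}\times\mathbb R^{m-J}$. Use the weights of $F$ on the first factor, a large weight $w$ on the second, and weight one on the third. Let $e_0=0$, and let $e_1,\dots,e_{k-K}$ be the standard basis of the second factor. We shatter the points $(y_\alpha,e_i,0)$.

Given their labels, choose for each $i$ a translation $b_i$ that realizes the labels with that index. Let $\Lambda$ be the affine map with $\Lambda e_i=b_i$. The affine subspace
$$H=\{(Az+\Lambda\xi,\ \xi,\ 0):z\in\mathbb R^K,\ \xi\in\mathbb R^{k-K}\}$$
has dimension $k$. The loss of $(y_\alpha,e_i,0)$ is
$$\min_\xi\Bigl(w\sum_h\rho_h\bigl((e_i-\xi)_h\bigr)+F(y_\alpha-\Lambda\xi)\Bigr),$$
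which tends to $F(y_\alpha-b_i)$ by Lemma 2.2. Only finitely many strict inequalities are required, so a single $w$ serves all labellings. ∎

**Lemma 2.4.** *For any $p$ rates, let $T(y)=\sum_{h=1}^p\rho_h(y_h)$. There are $\gamma_1,\dots,\gamma_p\in\mathbb R^p$ and $t_0$ such that the image of*
$$b\longmapsto\bigl(T(\gamma_j-b)\bigr)_{j=1}^p$$
*contains a neighbourhood of $(t_0,\dots,t_0)$.*

*Proof.* Put $\gamma_{jh}=1$ for $h\le j$ and $\gamma_{jh}=-1$ for $h>j$. At $b=0$, every component equals $t_0=\sum_h1/r_h$. The map is smooth near $0$, with Jacobian matrix $-(\gamma_{jh})$ there. This matrix is invertible, because $\gamma_j-\gamma_{j-1}=2e_j$ for $j\ge2$ and $\gamma_{11}=1$. The inverse function theorem applies. ∎

In particular, the translates of $T$ shatter $p$ points. Taking $p=m$ in Lemma 2.3 gives, for arbitrary rates,
$$V_r(d,k)\ge(k+1)m.\tag{4}$$

## 3 Storing labels in a translation vector

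**Definition 3.1.** An *$N$-bit decoder* is a program $F$ together with vectors $y_0,\dots,y_N,e$ having the following property. Put $R_l(u)=F(y_l+ue)$. Then, as $u$ runs over $\mathbb R$, the vector
$$\bigl(\operatorname{sgn}(R_l(u)-R_0(u))\bigr)_{l=1}^N$$
takes every value in $\{\pm1\}^N$.

A single decoder can serve many stored numbers, because a datum can select the number that is passed to it.

**Proposition 3.2.** *Suppose we are given an $N$-bit decoder of dimension $K$ and codimension $J$, and $3p$ further rates that are either all smaller than two or all greater than two. By adding $3p$ terms with these rates, one obtains a program of dimension $K+1$ and codimension $J+3p-1$ whose translates shatter $pN$ points.*

*Proof.* *Selecting a number.* Index $2p$ of the rates by $(h,\pm)$, $1\le h\le p$. Put $\beta_{jh}=\mathbf 1_{h\ne j}$ if the rates are smaller than two, and $\beta_{jh}=\mathbf 1_{h=j}$ otherwise. For $a\in\mathbb R^p$ and $\delta>0$, define
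$$\Phi_j(u;a)=\sum_{h=1}^p\sum_\pm\rho_{h,\pm}\bigl(\delta(u-a_h)\pm\beta_{jh}\bigr).$$
We claim that all minimizers of $\Phi_j(\cdot\,;a)$ tend to $a_j$ as $\delta\to0$.

Since $\rho'(\pm1)=\pm1$ for every rate, a pair with $\beta_{jh}=1$ contributes
$$\text{const}+\tfrac12(r_{h,+}+r_{h,-}-2)\,\delta^2(u-a_h)^2+O(\delta^3).$$
A pair with $\beta_{jh}=0$ contributes $\sum_\pm\delta^{r_{h,\pm}}\rho_{h,\pm}(u-a_h)$.

Fix $\eta>0$, and move $u$ from $a_j$ to $a_j\pm\eta$. If the rates are smaller than two, the $j$th pair increases by an amount of larger order than $\delta^2$, while the others change by $O(\delta^2)$. If the rates are greater than two, the $j$th pair increases by an amount of order $\delta^2$, while the others change by $o(\delta^2)$. In both cases $\Phi_j(a_j\pm\eta;a)>\Phi_j(a_j;a)$ for small $\delta$. Convexity gives the claim.

*Reading the number.* For $1\le j\le p$ and $0\le l\le N$, put
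$$E_{jl}(a)=\min_u\bigl(w\Phi_j(u;a)+R_l(u)\bigr).$$
This is a single program, evaluated at a point depending only on $(j,l)$ and translated by a vector depending only on $a$. By the claim and Lemma 2.2,
$$\lim_{\delta\to0}\lim_{w\to\infty}\bigl(E_{jl}(a)-E_{j0}(a)\bigr)=R_l(a_j)-R_0(a_j).$$
For each $\sigma\in\{\pm1\}^{p\times N}$, choose $a^\sigma$ so that the decoder gives the $j$th row of $\sigma$ at $a_j^\sigma$. We can fix $\delta$, and then $w$, so that
$$\operatorname{sgn}\bigl(E_{jl}(a^\sigma)-E_{j0}(a^\sigma)\bigr)=\sigma_{jl}\qquad\text{for all }\sigma,\ j,\text{ and }l\ge1.\tag{5}$$

*Equalizing the thresholds.* Apply Lemma 2.4 to the remaining $p$ rates. If $w'$ is large enough, then each of the finitely many $\sigma$ admits $b^\sigma$ with
$$w'T(\gamma_j-b^\sigma)=w't_0-E_{j0}(a^\sigma)\qquad(1\le j\le p).$$
By (5), the number
$$E_{jl}(a^\sigma)+w'T(\gamma_j-b^\sigma)-w't_0$$
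has sign $\sigma_{jl}$. Thus the translates of the sum of the two programs shatter $pN$ points, with threshold $w't_0$. ∎

We next explain how to join two decoders.

**Definition 3.3.** Let $I_1,\dots,I_B$ be disjoint compact intervals of positive length. A *fold* for them consists of

- the objective $\Phi(u,z)=\sum_hw_h\rho_h(y_h+ue_h-(Az)_h)$ of a program along a line $y+ue$, having a unique minimizer $z(u)$ for every $u$;
- an affine function $\zeta(u,z)$ such that $\zeta(u,z(u))$ is negative at the left end and positive at the right end of every $I_a$.

The minimizer $z(u)$ is continuous, because it is unique and locally bounded.

**Lemma 3.4.** *For every $q$-bit decoder there are $2^q$ intervals with the following property. This decoder, a fold for the intervals, and any $N$-bit decoder combine into a $(q+N)$-bit decoder. Its dimension and codimension are the sums of those of the three parts.*

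*Proof.* Let $G_0,\dots,G_q$ and $R_0,\dots,R_N$ be the functions of the two decoders. For each of the $2^q$ sign vectors, continuity gives an interval $I_a$ on which the first decoder produces that vector. Choose $v_\sigma$ at which the second decoder produces $\sigma\in\{\pm1\}^N$.

Multiply $\zeta$ by a large constant. By the intermediate value theorem, every $I_a$ then contains, for every $\sigma$, a point $u$ with $\zeta(u,z(u))=v_\sigma$. Put
$$S_{jl}(u)=G_j(u)+\min_z\bigl(w\Phi(u,z)+R_l(\zeta(u,z))\bigr).$$
These functions are the restrictions of one program to parallel lines. We have $S_{j0}-S_{00}=G_j-G_0$. At each of the finitely many chosen points, Lemma 2.2 gives
$$S_{0l}(u)-S_{00}(u)\longrightarrow R_l(v_\sigma)-R_0(v_\sigma)\qquad(w\to\infty).$$
For large $w$, the functions $S_{00}$, $S_{10},\dots,S_{q0}$, $S_{01},\dots,S_{0N}$ therefore form the required decoder. ∎

A regression path thus acquires exponentially many oscillations as terms are added. Mairal and Yu [14] found an analogous phenomenon for the Lasso.

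## 4 Construction of decoders

The even integers enter through the following standard fact. It underlies the uniqueness of representations of $L_s$ norms [15], and the same exception occurs for subspace sketches [13].

**Lemma 4.1.** *Let $s\ge1$ not be an even integer, and let $f(u)$ be $|u|^s$ or $\operatorname{sgn}(u)|u|^{s-1}$. Let $L_1,\dots,L_P$ be nonconstant affine functions on $\mathbb R^J$ with distinct zero sets. Then the functions $f\circ L_\alpha$ are linearly independent on the complement of these zero sets.*

*Proof.* Take a point at which only $L_\alpha$ vanishes. The other functions are analytic near it, whereas $f\circ L_\alpha$ has no analytic extension across it. Hence its coefficient in any linear relation is zero. ∎

Fix $q\ge1$ and put $B=2^q$. Let $(\sigma_{a1},\dots,\sigma_{aq})$, $1\le a\le B$, enumerate $\{\pm1\}^q$. The first construction keeps the dimension small.

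**Proposition 4.2.** *Let $L\ge1$, and let $3BL$ rates be given, none an even integer. There is an $Lq$-bit decoder of dimension $L-1$ with at most $3BL$ terms, which uses each given rate at most once.*

*Proof.* Let $u_1,\dots,u_P$ be distinct reals. For each of our rates, Lemma 4.1 shows that the vectors $(\psi_h(u_\alpha-b))_{\alpha\le P}$, with $b\notin\{u_1,\dots,u_P\}$, span $\mathbb R^P$. For any $P$ of the rates, we can therefore choose such numbers $b_1,\dots,b_P$ successively so that
$$\bigl(\psi_h(u_\alpha-b_h)\bigr)_{\alpha,h\le P}\quad\text{is invertible}.\tag{6}$$

*A $q$-bit decoder.* Apply (6) to the points $1,\dots,B$. For $1\le j\le q$, solve
$$\sum_h\kappa_{jh}\psi_h(a-b_h)=\sigma_{aj}\qquad(1\le a\le B),$$
and put $\kappa_{0h}=0$. Define
$$G_j(u)=\sum_{h=1}^B\rho_h(u-b_h+\varepsilon\kappa_{jh}).$$
Then $G_j(a)-G_0(a)=\varepsilon\sigma_{aj}+o(\varepsilon)$. For small $\varepsilon>0$, this is a decoder with $B$ terms and dimension zero.

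*A fold.* Given intervals $[u_a^-,u_a^+]$, apply (6) to their $2B$ endpoints. Choose $\kappa_h$ with
$$\pm\sum_h\kappa_h\psi_h(u_a^\pm-b_h)>0.$$
After a small perturbation, no $\kappa_h$ and no sum $\sum_h\pm\kappa_h$ vanishes. Put
$$\Phi(u,z)=\sum_{h=1}^{2B}|\kappa_h|\,\rho_h\bigl(u-b_h-\operatorname{sgn}(\kappa_h)z\bigr),\qquad\zeta(u,z)=z.$$
If some rate exceeds one, $\Phi$ is strictly convex in $z$. Otherwise it is piecewise linear with no zero slope. In both cases the minimizer is unique.

At the endpoints, $\partial_z\Phi(u,0)=-\sum_h\kappa_h\psi_h(u-b_h)$. Hence $z(u_a^-)<0<z(u_a^+)$, and we have a fold with $2B$ terms and dimension one.

Lemma 3.4 now joins $L$ decoders by $L-1$ folds. ∎

The second construction keeps the codimension small, and is governed by the conjugate exponent.

**Proposition 4.3.** *Let all rates equal $r$, where $r'$ is not an even integer. For every $L\ge1$, there is an $Lq$-bit decoder of codimension $5L-2$ with at most $6B^2L$ terms.*

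*Proof.* If vectors $M_h$ span $\mathbb R^J$, then
$$g(\xi)=\min\Bigl\{\sum_hw_h\rho(x_h):\sum_hx_hM_h=\xi\Bigr\}\tag{7}$$
is a program of codimension $J$ evaluated at a linear function of $\xi$. To see this, write $x$ as a particular solution plus an element of the kernel.

We construct a $q$-bit decoder of this form with $J=3$, and a fold with $J=2$. For the decoder, choose distinct $\phi_0,\dots,\phi_q\in[0,\pi/2]$ and put
$$G_j(u)=g(u,\cos\phi_j,\sin\phi_j),\qquad \xi_{aj}=(a,\cos\phi_j,\sin\phi_j),\qquad\sigma_{a0}=0.$$
The $B(q+1)$ vectors $\xi_{aj}$ are pairwise nonparallel and span $\mathbb R^3$. Their Euclidean lengths $|\xi_{aj}|$ do not depend on $j$. For the fold we use $\xi=(u,1)$, and the relevant vectors are $(u_a^\pm,1)$. In either case we list the relevant vectors as $\xi_\alpha$.

*The case $r>1$.* Put $s=r'$ and $\chi(u)=\operatorname{sgn}(u)|u|^{s-1}$, so that $\chi$ is the inverse of $\psi$. Let $\omega$ be a finite positive measure on the unit sphere of $\mathbb R^J$. Suppose that vectors $\lambda_\alpha$ satisfy
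$$\xi_\alpha=\int\chi(\langle\theta,\lambda_\alpha\rangle)\,\theta\,d\omega(\theta).\tag{8}$$

By Carathéodory's theorem, the integrals of any $P$ continuous functions are reproduced by a positive measure with at most $P$ atoms. Replace $\omega$ in this way, preserving (8), and let $\theta_h$ be the atoms and $w_h$ their masses. The atoms span $\mathbb R^J$, by (8). Take $M_h=w_h\theta_h$ in (7). The Lagrange condition shows that the unique minimizer at $\xi_\alpha$, and its value, are
$$x_h=\chi(\langle\theta_h,\lambda_\alpha\rangle),\qquad g(\xi_\alpha)=\langle\lambda_\alpha,\xi_\alpha\rangle/r.\tag{9}$$

Let $\omega_0$ be the rotation-invariant measure normalized by $\int|\langle\theta,\lambda\rangle|^s\,d\omega_0=|\lambda|^s$.

For the decoder, Lemma 4.1 and homogeneity give a continuous function $\varphi$ on the sphere with
$$\int|\langle\theta,\xi_{aj}\rangle|^s\varphi(\theta)\,d\omega_0=-\sigma_{aj}.$$
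For small $|\varepsilon|$, the measure $\omega_\varepsilon=(1+\varepsilon\varphi)\omega_0$ is positive. Put
$$g_\varepsilon(\xi)=\max_\lambda\Bigl(\langle\lambda,\xi\rangle-\frac1s\int|\langle\theta,\lambda\rangle|^s\,d\omega_\varepsilon\Bigr).$$
At $\varepsilon=0$ the value is $|\xi|^r/r$, and the unique maximizer is $|\xi|^{r-2}\xi$. The maximizers stay bounded near $\varepsilon=0$, so the envelope theorem gives
$$g_\varepsilon(\xi_{aj})=\frac{|\xi_{aj}|^r}{r}+\frac\varepsilon s|\xi_{aj}|^{(r-2)s}\sigma_{aj}+o(\varepsilon).$$
Fix $\varepsilon>0$ so small that $g_\varepsilon(\xi_{aj})-g_\varepsilon(\xi_{a0})$ has sign $\sigma_{aj}$ for all $a$ and all $j\ge1$.

The maximizers $\lambda_\alpha$ satisfy (8) with $\omega=\omega_\varepsilon$. Pairing (8) with $\lambda_\alpha$ shows that $g_\varepsilon(\xi_\alpha)=\langle\lambda_\alpha,\xi_\alpha\rangle/r$. By (9), a program with at most $3B(q+1)$ terms has the same values at all the $\xi_\alpha$. It is the required decoder.

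For the fold, (8) holds with $\omega=\omega_0$ and $\lambda_\alpha=|\xi_\alpha|^{r-2}\xi_\alpha$. By Lemma 4.1, there is a continuous $\varphi$ on the circle such that
$$\int\chi(\langle\theta,\lambda_\alpha\rangle)\varphi(\theta)\,d\omega_0$$
equals $-1$ for the left endpoints and $+1$ for the right endpoints. Preserve these integrals as well as (8), using at most $6B$ atoms. By (9), the function $\zeta=\sum_hw_h\varphi(\theta_h)x_h$ has the required signs. The minimizer is unique for every $u$, by strict convexity.

*The case $r=1$.* Take $M_\alpha=\xi_\alpha/|\xi_\alpha|$. If the weights are close to one, then $w_\alpha|\langle M_\alpha,M_\beta\rangle|<w_\beta$ for $\alpha\ne\beta$. Pair the constraint in (7) with $w_\alpha M_\alpha$. This shows that the minimizer at $\xi_\alpha$ is supported on $\alpha$, and that $g(\xi_\alpha)=w_\alpha|\xi_\alpha|$. The weights $w_{aj}=1+\varepsilon\sigma_{aj}$ therefore give the decoder.

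For the fold, take unit weights and $\zeta=\sum_a(x_{a,+}-x_{a,-})$. The minimizer is unique for every $u$, because each edge of the polygon with vertices $\pm M_\alpha$ contains only two of these points.

In both cases, Lemma 3.4 joins $L$ decoders by $L-1$ folds. The codimension is $3L+2(L-1)$, and the number of terms is at most $3B(q+3)L\le6B^2L$. ∎

*Proof of Theorem 1.2.* If $\nu<12$, then (3) follows from (4). Otherwise put
$$p=\lfloor\nu/6\rfloor,\qquad L=\min(\lceil k/2\rceil,\lfloor p/2\rfloor),\qquad q=\lfloor\log_2(p/L)\rfloor\ge1.$$
Propositions 4.2 and 3.2 give a program of dimension $L$ whose translates shatter $pLq$ points. It has at most $3BL+3p\le\nu\le m$ terms. By Lemma 2.3,
$$V_r(d,k)\ge(k-L+1)pLq\ge kpLq/2.$$
Since $p\ge c\nu$, $L\ge c\min(k,\nu)$ and $q\ge c\log(2+\nu/k)$, this proves (3). ∎

*Proof of Theorem 1.1.* If $r$ is not an even integer, the preceding proof applies with $\nu=m$, also when $r>2$. It gives
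$$V_r(d,k)\ge c\,km\min(k,m)\log(2+m/k).\tag{10}$$

Next suppose that $r'$ is not an even integer and that $m\ge5$. We claim that
$$V_r(d,k)\ge c\,km\min(k,m)\log(2+k/m).\tag{11}$$
For $k<48$ this follows from (4). For $k\ge48$, put
$$p=\lfloor(m+3)/8\rfloor,\qquad L=\min(p,\lfloor k/48\rfloor),\qquad q=\Bigl\lfloor\log_4\frac{k}{12L}\Bigr\rfloor\ge1.$$
Propositions 4.3 and 3.2 give a program of dimension at most $6B^2L\le k/2$ and codimension $5L+3p-3\le m$. Lemma 2.3 again gives $V_r(d,k)\ge kpLq/2$, which implies (11).

The two cases of (2) follow from (10) and (11). The numbers $r$ and $r'$ are both even integers only when $r=2$, so (1) follows for $m\ge5$. For $m\le4$, it follows from (4). ∎

## 5 Upper bounds and generalization error

We use three published facts. Here $b_i$ denotes the $i$th Betti number.

- **(A)** A subset of $\mathbb R^W$ defined by $P$ polynomial equations and weak inequalities of degree at most $\Delta$ has total Betti number at most $(C\Delta)^{W+P}$. This is a weak form of the Milnor–Thom type bounds in [5, Chapter 7].
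- **(B)** For finitely many compact semialgebraic sets, the Mayer–Vietoris inequality [5, Chapter 7] reads
$$b_i\Bigl(\bigcup_\alpha X_\alpha\Bigr)\le\sum_{1\le|I|\le i+1}b_{i+1-|I|}\Bigl(\bigcap_{\alpha\in I}X_\alpha\Bigr).$$
- **(C)** A family of $P\ge W$ polynomials of degree at most $\Delta$ in $W$ variables has at most $(8e\Delta P/W)^W$ sign vectors in $\{-,0,+\}^P$. This is Warren's bound in the form of [9, Corollary 2.1].

Every $H$ is a graph over some $k$ coordinates, which gives $\binom dk$ charts. In a chart, after reordering the coordinates,
$$H=\{(z,Az+b):z\in\mathbb R^k\}=\{y:My=b\},\qquad M=(-A\ \ I_m).$$
The parameter $\theta=(A,b,t)$ ranges over $\mathbb R^W$, where $W=(k+1)m+1\ge d$. For each $x$, the function $f_x(\theta)=Q_r(x,H)-t$ is continuous.

**Lemma 5.1.** *Let $a\ge1$ and $\Delta\ge2$. Suppose that, for every chart and every $x$, the projection $\mathbb R^{W+a}\to\mathbb R^W$ maps some set homeomorphically onto $\{f_x=0\}$, and that this set is defined by at most $3a$ polynomial equations and weak inequalities of degree at most $\Delta$. Then $V_r(d,k)\le CWa\log\Delta$.*

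*Proof.* Let $x_1,\dots,x_N$ be shattered, with $N\ge W$. Fix a chart, and choose one parameter for each labelling realized in it. By decreasing $t$ slightly, we may assume that no $f_{x_\alpha}$ vanishes at these parameters.

Take a closed ball containing them in its interior. Let $X_0$ be its boundary, and let $X_\alpha$ be its intersection with $\{f_{x_\alpha}=0\}$. The chosen parameters lie in distinct bounded components of the complement of $X=\bigcup_{\alpha=0}^NX_\alpha$. By Alexander duality, there are $b_{W-1}(X)$ such components.

An intersection of at most $W$ of the sets $X_\alpha$ is homeomorphic to a set defined by at most $3aW+1$ conditions in at most $(a+1)W$ variables. Applying (A) and (B), and summing over the charts, we get
$$2^N\le2^d\bigl(e(N+1)/W\bigr)^W\Delta^{CaW}.$$
Hence $N\le CWa\log\Delta$. ∎

*Proof of Theorem 1.3.* When all rates exceed one, the nearest point $y\in H$ is unique and continuous in $\theta$. The residual $u=x-y$ is characterized by two conditions: $x-u\in H$, and the vector $(r_i\psi_i(u_i))_i$ is orthogonal to $H$. In parts 1–3 we express these conditions, together with $\sum_i|u_i|^{r_i}=t$, through auxiliary variables that are continuous functions of $u$. Lemma 5.1 then applies.

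*Part 1.* Write $r_i=p_i/q_i$. Introduce $\tau_i^+,\tau_i^-\ge0$ with $\tau_i^+\tau_i^-=0$, and substitute $u_i=(\tau_i^+)^{q_i}-(\tau_i^-)^{q_i}$. Then
$$|u_i|^{r_i}=(\tau_i^+)^{p_i}+(\tau_i^-)^{p_i},\qquad\psi_i(u_i)=(\tau_i^+)^{p_i-q_i}-(\tau_i^-)^{p_i-q_i}.$$
There are $4d+1$ conditions, and we may take $a=2d$ and $\Delta=P+1$.

*Part 2.* Use the coordinates $z\in\mathbb R^k$ of the nearest point. The loss is a polynomial in $(z,\theta)$, and there are $k+1$ equations. We may take $a=k$ and $\Delta=2r$.

*Part 3.* Orthogonality means that $(\psi(u_i))_i=M^\top\lambda$ for a unique $\lambda\in\mathbb R^m$. Since $r'$ is even, $u_i=(M^\top\lambda)_i^{r'-1}$. The remaining conditions are
$$Mu=Mx-b,\qquad\sum_i(M^\top\lambda)_i^{r'}=t.$$
We may take $a=m$ and $\Delta=2r'$.

*Part 4.* We count determinants, as in [11, 16]. The minimum of $\|u\|_1$ subject to $Mu=Mx-b$ is attained on a set $S$ of $m$ independent columns of $M$. By Cramer's rule, $Q_1(x,H)<t$ if and only if some $m$-set $S$ satisfies
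$$\sum_{i\in S}|\det M_{S,i}(x)|<t\,|\det M_S|,\tag{12}$$
where $M_{S,i}(x)$ is $M_S$ with column $i$ replaced by $Mx-b$.

Put $\Gamma=\binom dk$, and let $N\ge W$ points be shattered. There are at most $(m+1)\Gamma N$ determinants, each of degree at most $m$ in $\theta$. Once their signs are fixed, (12) gives $\Gamma N$ polynomial inequalities of degree at most $m+1$. Two applications of (C) yield
$$2^N\le\Gamma\bigl(8e(m+1)^2\Gamma N/W\bigr)^{2W}.$$
Since $m+1\le d\le\Gamma$, we obtain $N\le CW\log\Gamma$. ∎

We finish with the consequence for consistency. For a population $\mathsf P$ with empirical distribution $\mathsf P_n$, put
$$U_n=\sup_{H,t}\bigl|\mathsf P_n\{Q_r(\cdot,H)<t\}-\mathsf P\{Q_r(\cdot,H)<t\}\bigr|.$$

**Corollary 5.2.** *Fix a rational common rate $r\ge1$, and let $d=d(n)\ge2$ and $k=\lfloor d/2\rfloor$. Then $\sup_{\mathsf P}\mathbb E\,U_n\to0$, with the supremum over all distributions on $\mathbb R^d$, if and only if*
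$$d^2/n\to0\quad\text{when }r=2,\qquad\qquad d^3/n\to0\quad\text{when }r\ne2.$$

*Proof.* Put $V=V_r(d,k)$. The standard chaining bound gives $\mathbb E\,U_n\le C\sqrt{V/n}$ [7].

Conversely, let $n\ge2$, and let $\mathsf P$ be uniform on $N=\min(V,n)$ shattered points. Then $U_n$ is the total variation distance between $\mathsf P_n$ and $\mathsf P$. Hence $\mathbb E\,U_n=N\,\mathbb E|Y|/(2n)$, where $Y$ is a centred binomial variable with parameters $n$ and $1/N$.

We have $\mathbb EY^2\ge n/(2N)\ge1/2$ and $\mathbb EY^4\le5(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{n/(10N)}$, so $\mathbb E\,U_n\ge\sqrt{N/n}/7$. The criterion is therefore $V/n\to0$, and the table in Section 1 completes the proof. ∎

## 6 Concluding remark

The generalization bound used in [1] has the form
$$4\exp\bigl(G(2n)-\varepsilon^2n^{2-2/p}/2^{1+2/p}\bigr),\qquad1<p\le2,$$
where $G$ is the growth function of the tubes. When $2n\le V_r(d,k)$ we have $G(2n)=2n\log2$, and the bound exceeds one for every $\varepsilon\le1$. For any common rate $r\ne2$ and $k=\lfloor d/2\rfloor$, this method therefore needs at least $cd^3$ observations, however carefully the growth function is estimated.

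This is a limit on the distribution-free part of the theory. It does not contradict the eigenvalue theorem of [1], which uses the squared distance. The populations that give the lower bound in Corollary 5.2 are discrete, and our shattering uses very small margins. We claim no corresponding lower bound for the mean loss, or for Latała populations themselves.

We have not proved a matching upper bound for irrational rates. For unbalanced $k$ and $m$, the exact order outside the cases in the table also remains open.
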